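# Semantic Concentration via Class Means: A Short Proof of the Downstream Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Xu, Dai, Cong and Huang bound the downstream error of a Lipschitz encoder that minimizes an alignment loss plus a diversity loss. Their proof uses five lemmas, including a Karush–Kuhn–Tucker (KKT) analysis and variance estimates for pairwise similarities. This note derives the bound, with the same constants, from two elementary observations. First, shrinking the representations preserves the Lipschitz constraints, so a normalized minimizer is whitened. Second, the class means satisfy a Bessel-type inequality, so an image that correlates strongly with its own class mean cannot correlate strongly with another. The second observation also gives a bound for encoders that are not optimal. As in the original proof, normalization is an assumption on the minimizer. If it is instead imposed as a constraint of the minimization, we show that the original bound is false, while our general bound still holds.

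**Index Terms:** Self-supervised Learning, Nearest Class Mean, Tight Frames

## 1 Introduction

Self-supervised learning (SSL) aligns views of a single image, yet its representations often cluster by category. Wen et al. [1] call this effect *implicit semantic concentration*. Their main theorem [1, Thm. 1, stated formally as Thm. 2] quantifies it: the nearest-class-mean error of an optimal encoder is small when views are well aligned and same-class inputs are usually close.

However, the proof in [1] is indirect. The classifier depends only on *averages* of similarities, whereas the KKT conditions control their *squares*, and most of the work goes into converting between the two. We observe that **the conversion is unnecessary if one works with class means from the start.**

This note makes three contributions:

- **A short proof.** We prove the theorem using one derivative, Jensen's inequality and Markov's inequality. No result of [1] is used.
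- **A stronger statement.** The leading constant drops from 32 to 4. The bound extends to every normalized Lipschitz encoder, with the top eigenvalue of the feature correlation matrix in place of $1/d$.
- **The exact scope.** We cover every encoder satisfying the optimality inequality on which the original proof rests. We also give a counterexample for minimizers constrained to the sphere.

## 2 Prior Art

### 2.1 Error Bounds for Self-supervised Learning

Huang et al. [2] analyze the nearest-class-mean classifier through alignment, divergence of class centers and concentration of augmentations. They separate the centers by comparing a correlation matrix with the second moment of the class means in Frobenius norm. Duan et al. [3] obtain a related separation from a diversity penalty. Luthra et al. [4] bound the few-shot nearest-centroid error of whitened representations on binary tasks.

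The closest work is [1], which contains the only earlier proof of this bound that we know. We keep two of its ideas: comparing each view with the mean of its image, and finishing with a Markov estimate. From [2] we take the practice of accounting for the unequal norms of the class means.

### 2.2 Whitening and Tight Frames

For unit vectors, the diversity loss is an affine function of the frame potential. Its lower bound is due to Welch [5], and its minimizers are the tight frames [6]. Sepanj et al. [7] use this geometry for a different SSL loss, together with the identity relating the norm of a view mean to the spread of the views.

Our tools are likewise classical. The Bessel-type inequality is the fact, familiar from discriminant analysis, that between-class scatter is at most total scatter. Testing a minimizer against a dilation is a standard variational device. What is new here is their use to replace the analysis in [1].

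## 3 Semantic Concentration via Class Means

### 3.1 Intuitive Comprehension

Let $u$ be the mean representation of the views of one image. The squared correlations of $u$ with the $K$ class means have a bounded sum, which is at most $K/d$ for whitened $d$-dimensional features. Because same-class inputs are close and the encoder is Lipschitz, the correct class takes most of this sum. Every other class is therefore worse by a margin, and a view can be misclassified only if it lies far from $u$.

### 3.2 Problem Formulation

**Notations.** There are $K\ge2$ categories, $n\ge2$ images per category and $m$ views per image. This gives $N=mnK$ samples $x_i$, each with the label $y_i$ of its image. Let $\mathcal D^{(k)}$ index category $k$. Let $\mathcal T_2^{(i)}$ index the views of the same image as $x_i$, including $i$, and put $\mathcal T_1^{(i)}=\mathcal D^{(y_i)}\setminus\mathcal T_2^{(i)}$. Random indices are uniform and independent.

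The representations $z_i=f(x_i)\in\mathbb R^d$ are the columns of $Z$. Define

$$
u_i=\mathbb E_{j\in\mathcal T_2^{(i)}}[z_j],\quad
\mu_k=\mathbb E_{j\in\mathcal D^{(k)}}[z_j],\quad
C_f=\mathbb E_i[z_iz_i^\top],\quad
V=\mathbb E_i\|z_i-u_i\|^2 .
$$

The classifier is $G_f(x)=\arg\min_k\|f(x)-\mu_k\|$, with ties broken arbitrarily. Its error is $\mathcal E(f)=\mathbb P_i[G_f(x_i)\ne y_i]$.

**Objective.** Given $\alpha>0$ and a Lipschitz constant $\phi_f>0$, consider

$$
\min_Z\ \mathcal L_{SSL}=\mathcal L_{align}+\alpha\mathcal L_{div}
\quad\text{s.t.}\quad \|z_i-z_j\|\le\phi_f\|x_i-x_j\|\ \ \forall i,j, \tag{OP1}
$$

$$
\mathcal L_{align}=\frac1{2N^2}\sum_i\sum_{j\in\mathcal T_2^{(i)}}\|z_i-z_j\|^2=\frac{V}{nK},
\qquad
\mathcal L_{div}=\frac12\Big\|C_f-\frac{r^2}{d}I\Big\|_F^2 .
$$

**Assumption 1 (Normalized Lipschitz encoder).** $Z$ is feasible for (OP1), and $\|z_i\|=r$ for all $i$.

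For normalized $Z$, the constraints are equivalent to the inner-product constraints displayed in [1]. The Lagrangian in [1, App. A] uses the distance form above and has no multipliers for the norms. We follow that convention, and examine the alternative in Sec. 4.

**Assumption 2 (Shared patterns [1]).** There are constants $d_T\in[-r^2,r^2]$ and $q_T\in[0,1]$ such that, for every $i$,

$$
\mathbb P_{j\in\mathcal T_2^{(i)},\,l\in\mathcal T_1^{(i)}}\big[\phi_f^2\|x_j-x_l\|^2\ge2(r^2-d_T)\big]\le q_T .
$$

For a threshold $\delta_T\le r^2$, put $p_T=\max_i\mathbb P_{j,l\in\mathcal T_2^{(i)}}[z_j^\top z_l\le\delta_T]$.

**Scaling.** Divide $Z$ and $\phi_f$ by $r$, divide $d_T$ and $\delta_T$ by $r^2$, and multiply $\alpha$ by $r^2$. This preserves optimality, $p_T$, $q_T$, the error and the value of the bound in [1]. **From now on, $r=1$.** In particular, $\operatorname{tr}C_f=1$ and $\|u_i\|,\|\mu_k\|\le1$.

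### 3.3 Theoretical Analysis

All proofs are in Appendix A. The first lemma is the only place where optimality enters.

**Lemma 1 (Shrinking).** *Let Asmp. 1 hold. If $Z$ is a local minimizer of (OP1), then $C_f=I/d$ and $V=0$.*

The second lemma formalizes Sec. 3.1.

**Lemma 2 (Margin).** *Let Asmps. 1 and 2 hold with $d_T\ge0$. Put*

$$
\kappa=K\|C_f\|_{op},\qquad \varepsilon=2q_T+\frac1n,\qquad
\gamma=\frac{3(d_T-\varepsilon)-1}{2}-\sqrt{\kappa-d_T^2+2\varepsilon}.
$$

*If $\gamma>0$, then $\mathcal E(f)\le4V/\gamma^2$.*

It remains to compare $\gamma$ with the constants of [1], which are

$$
C_1=\frac{2\delta_T+(n-1)(3d_T-1)}{2n}-\sqrt{\frac Kd-d_T^2+\frac{30}{n}},
$$

$$
C_2=\frac{\sqrt{5(\delta_T+1)}}{n}+\frac{\delta_T}{\sqrt n},
\qquad
C_3=\frac{n-1}{n}\sqrt6+\sqrt{\frac{n-1}{n}}\,d_T .
$$

**Theorem 1.** *Let Asmps. 1 and 2 hold, with $d\le K$ and $3/4\le d_T\le\delta_T\le1$. Write $\Gamma=C_1-C_2\sqrt{p_T}-C_3\sqrt{q_T}$.*

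**(a)** *If $Z$ is a local minimizer of (OP1) and $\Gamma>0$, then*

$$
\mathcal E(f)\le32\cdot\frac{1-\delta_T+\sqrt{5p_T(\delta_T+1)}}{\Gamma^2}. \tag{1}
$$

**(b)** *Without assuming optimality, replace $K/d$ by $\kappa$ in $C_1$. If the resulting $\Gamma$ is positive, then*

$$
\mathcal E(f)\le\frac{4V}{\Gamma^2}\le4\cdot\frac{1-\delta_T+p_T(\delta_T+1)}{\Gamma^2}. \tag{2}
$$

**Remark 1 (Comparison of hypotheses).** Part (a) is [1, Thm. 2]. The proof there requires

$$
d_T\ge\frac{3+2\sqrt{13K/d+390/n-1}}{13}.
$$

The formal statement in [1] misprints this threshold as a number greater than 1, and the informal statement uses $10/13$. For $d\le K$, all three exceed $3/4$. The restriction $\delta_T\le1$ appears in [1, Lem. 5]. We do not use $d\ge K/2$, or that lemma's condition $1/8\le\alpha\le1/4$.

**Remark 2 (Exact optimality).** By Lem. 1 and Eq. (2), the hypotheses of (a) actually force $\mathcal E(f)=0$. Thus (b) is the form that describes imperfect alignment. Its proof does not use Lem. 1.

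## 4 Role of Normalization

The proof in [1] uses optimality only through its Lem. 2. With $s_{ij}=z_i^\top z_j$ and the squares expanded, the conclusion of that lemma reads

$$
\sum_{j=1}^N s_{ij}^2+\frac1{2\alpha}\sum_{j\in\mathcal T_2^{(i)}}(1-s_{ij})\le\frac Nd\qquad\forall i. \tag{3}
$$

**Proposition 1.** *If $Z$ satisfies Asmp. 1 and Eq. (3), then it is a global minimizer of (OP1).*

Hence Thm. 1(a) covers every encoder to which the original argument applies. One could also read the theorem of [1] as a claim about minimizers among normalized matrices only. That claim is false.

**Proposition 2.** *Add the constraints $\|z_i\|=1$ to (OP1). There is a dataset with $K=d=2$, $n=1000$, $d_T=\delta_T=0.999$ and $q_T=0$ on which, for every $\alpha>0$, every global minimizer has $p_T=0$ and $\mathcal E(f)=1/2$. Here $\Gamma>0.8$, and the right side of Eq. (1) is below $0.05$.*

**Remark 3 (Minimizers on the sphere).** In this example the Lipschitz constraints prevent whitening. Thm. 1(b) applies to sphere-constrained minimizers regardless, and it nearly recovers the original constants when whitening is possible and $\alpha n\gg K$. Indeed, suppose some normalized feasible matrix has correlation matrix $I/d$. Its loss is at most $1/(nK)$, since $V\le1$. Every global minimizer on the sphere therefore satisfies

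$$
\kappa\le\frac Kd+K\sqrt{2\mathcal L_{div}}\le\frac Kd+\sqrt{\frac{2K}{\alpha n}} .
$$

## 5 Conclusion & Future Work

The error bound of [1] follows from a margin estimate for class means. Optimality is needed only to control the top eigenvalue of $C_f$, and Prop. 2 shows that some such control is necessary. One limitation, shared with [1], is that the bound concerns balanced classes and the error on the given sample. Extending the margin estimate to unbalanced classes and unseen data is a natural next step.

## Appendix A: Detailed Proofs

### A.1 The Error Bound

**Proof of Lemma 1.** For $0<t\le1$, the matrix $\sqrt t\,Z$ is feasible. Since $C_f-I/d$ has trace zero, it is orthogonal to $I$, and so

$$
\mathcal L_{SSL}(\sqrt t\,Z)=t\,\mathcal L_{align}(Z)+\alpha t^2\mathcal L_{div}(Z)+\frac{\alpha(1-t)^2}{2d}.
$$

By local minimality, the derivative at $t=1$ is nonpositive. This derivative is $\mathcal L_{align}+2\alpha\mathcal L_{div}$, so both losses vanish. ∎

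**Proof of Lemma 2.** Fix $i$, write $y=y_i$, and let $k\ne y$.

*The correct class.* Draw $j\in\mathcal T_2^{(i)}$ and $l\in\mathcal T_1^{(i)}$. By Asmps. 1 and 2, $z_j^\top z_l=1-\frac12\|z_j-z_l\|^2>d_T$ with probability at least $1-q_T$. In all cases $z_j^\top z_l\ge-1\ge d_T-2$. Therefore

$$
u_i^\top\mu_y=\frac1n\|u_i\|^2+\frac{n-1}{n}\,\mathbb E[z_j^\top z_l]
\ge\frac{n-1}{n}(d_T-2q_T)\ge d_T-\varepsilon. \tag{4}
$$

This holds for every sample. Averaging it over the samples of category $k$ gives $\|\mu_k\|^2\ge d_T-\varepsilon$.

*The other classes.* By Jensen's inequality,

$$
\sum_{c=1}^K(u_i^\top\mu_c)^2\le\sum_{c=1}^K\mathbb E_{l\in\mathcal D^{(c)}}\big[(u_i^\top z_l)^2\big]=K\,u_i^\top C_fu_i\le\kappa .
$$

By Eq. (4) and $0\le d_T\le1$, we have $(u_i^\top\mu_y)^2\ge d_T^2+2d_T(u_i^\top\mu_y-d_T)\ge d_T^2-2\varepsilon$. Hence

$$
(u_i^\top\mu_k)^2\le\kappa-d_T^2+2\varepsilon. \tag{5}
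$$

In particular, $\gamma$ is well defined.

*The margin.* Combine Eqs. (4) and (5) with $\|\mu_k\|^2-\|\mu_y\|^2\ge d_T-\varepsilon-1$ and $\|\mu_y-\mu_k\|\le2$:

$$
\begin{aligned}
\frac{\|z_i-\mu_k\|^2-\|z_i-\mu_y\|^2}{2}
&=u_i^\top(\mu_y-\mu_k)+\frac{\|\mu_k\|^2-\|\mu_y\|^2}{2}+(z_i-u_i)^\top(\mu_y-\mu_k)\\
&\ge\gamma-2\|z_i-u_i\|.
\end{aligned}
$$

Every misclassified sample thus has $\|z_i-u_i\|\ge\gamma/2$. Markov's inequality gives $\mathcal E(f)\le4V/\gamma^2$. ∎

**Proof of Theorem 1.** We prove (b) first, by checking that $\gamma\ge\Gamma$. Since $\operatorname{tr}C_f=1$, we have $\kappa\ge K/d\ge1\ge d_T^2$. Put $S=\sqrt{\kappa-d_T^2+30/n}$, so that

$$
C_1+S=\frac{\delta_T}{n}+\frac{n-1}{n}\cdot\frac{3d_T-1}{2}\le\min\Big\{1,\ \frac{3d_T-1}{2}+\frac1n\Big\}. \tag{6}
$$

As $C_1\ge\Gamma>0$, we get $S<1$ and hence $n>30$. Thus $C_3\ge\frac{30}{31}\big(\sqrt6+\frac34\big)>3$. Then $\Gamma>0$ gives $3\sqrt{q_T}<C_1\le1$, so $3q_T\le\sqrt{q_T}$.

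By subadditivity and concavity of the square root, and because $S<1$,

$$
\sqrt{\kappa-d_T^2+2\varepsilon}\le\sqrt{S^2-\frac{28}{n}}+2\sqrt{q_T}\le S-\frac{14}{n}+2\sqrt{q_T}.
$$

Together with Eq. (6), this yields

$$
\gamma\ge\frac{3d_T-1}{2}-S+\frac{25}{2n}-3q_T-2\sqrt{q_T}\ge C_1-3\sqrt{q_T}\ge\Gamma .
$$

Lem. 2 now gives the first inequality in Eq. (2). The second follows from

$$
V=\mathbb E_i\big[1-\|u_i\|^2\big]=\mathbb E_i\,\mathbb E_{j,l\in\mathcal T_2^{(i)}}[1-z_j^\top z_l]\le1-\delta_T+p_T(1+\delta_T).
$$

For (a), Lem. 1 gives $\kappa=K/d$, so (b) applies with the original $C_1$. The number $w=p_T(1+\delta_T)$ lies in $[0,2]$, so $w\le\sqrt{5w}$. Hence Eq. (2) implies Eq. (1). ∎

### A.2 The Role of Normalization

**Proof of Proposition 1.** For normalized $Z$,

$$
\frac1{N^2}\sum_{i,j}s_{ij}^2=\|C_f\|_F^2=\frac1d+2\mathcal L_{div},
\qquad
\frac1{N^2}\sum_i\sum_{j\in\mathcal T_2^{(i)}}(1-s_{ij})=\mathcal L_{align}. \tag{7}
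$$

Summing Eq. (3) over $i$ and dividing by $N^2$ gives $2\mathcal L_{div}+\mathcal L_{align}/(2\alpha)\le0$. So $Z$ has zero loss, which is the global minimum. ∎

**Proof of Proposition 2.** Let $e(t)=(\cos t,\sin t)$, $\theta=10^{-3}$ and $\phi_f=1$. Category 1 has 500 images at each of $e(-3\theta)$ and $e(\theta)$. Category 2 has 500 images at each of $e(3\theta)$ and $e(-\theta)$. Every view equals its image. All inputs satisfy $x_i^\top x_j\ge\cos6\theta>0.999$, so Asmp. 2 holds with $q_T=0$.

For normalized $Z$, the Lipschitz constraints say that $s_{ij}\ge x_i^\top x_j$, and these lower bounds are positive. By Eq. (7), $\mathcal L_{div}$ is minimized exactly when all the constraints are equalities. This is attained by $z_i=x_i$, and it also gives $\mathcal L_{align}=0$. The global minimizers are therefore the matrices with the same Gram matrix as the inputs, and they have $p_T=0$.

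Distances to class means depend only on the Gram matrix, so we may take $z_i=x_i$. The class means are then $(c,-b)$ and $(c,b)$, where $c=(\cos3\theta+\cos\theta)/2$ and $b=(\sin3\theta-\sin\theta)/2>0$. Exactly the samples at $e(\pm\theta)$ are misclassified, so $\mathcal E(f)=1/2$.

Finally, $\Gamma=C_1\ge0.9985-\sqrt{0.032}>0.8$. The right side of Eq. (1) is thus less than $32\cdot0.001/0.64=0.05$. ∎
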